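# Courtship as Pivoting: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abeledo and Rothblum showed that, in a stable marriage problem with strict and possibly incomplete preference lists, the proposals accepted in the Gale-Shapley algorithm are pivots of the dual simplex method with zero objective. We give a short proof of their theorem, in which each pivot column is obtained by subtracting the vectors of two consecutive matchings.

## 1. INTRODUCTION

In the *stable marriage problem* of Gale and Shapley [5], men and women rank their acceptable partners strictly. The task is to match them so that no man and woman would both gain by leaving their positions for each other. Gale and Shapley solved the problem by a courtship in which men propose in order of preference and each woman holds her best offer so far. We use the form with one proposal at a time, which goes back to McVitie and Wilson [7].

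Vande Vate [11] and Rothblum [9] described the convex hull of the stable matchings by linear inequalities. Abeledo and Rothblum [1, Theorem 7] then proved that the courtship is an execution of the dual simplex method, with zero objective, on these inequalities: every accepted proposal is one pivot. The description of the convex hull has received several simpler proofs [6, 8, 10], and Faenza, He, and Sethuraman [4] have analyzed a different pivoting method for stable marriage, Scarf's algorithm. None of these results is needed here. The only earlier proof we know of the theorem of Abeledo and Rothblum is their own.

Most of that proof is spent on showing that the pivot element is negative. It writes out the columns of the constraint matrix and derives two identities among them [1, Lemma 4 and Corollary 5]. It then distinguishes whether the accepting woman is single, and checks in each case that the relevant identity expresses the entering column by basic columns alone [1, Lemma 6(b)].

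We show that this computation can be omitted. The matchings before and after an acceptance give two solutions of the same linear equations. Their difference is a linear dependence among the basic columns and the entering column, so it is the required expansion. The proof uses no column identities and no case distinction, and it needs only one invariant of the courtship.

The bases and vectors below are those of [1], and our Lemma 2 is contained in the proof of Lemma 6(a) there. The relation between adjacent basic solutions and the pivot column is the textbook update formula of the simplex method; see [2] or [1, (4)–(5)]. Our contribution is to use that relation in reverse: the courtship supplies the next solution, and the solution certifies the pivot.

## 2. THE MODEL AND THE GALE-SHAPLEY ALGORITHM

Let $M$ and $W$ be disjoint finite sets of *men* and *women*, and let $\mathcal E\subseteq M\times W$ be the set of *acceptable pairs*. Write $N(v)$ for the set of people who form an acceptable pair with $v$. Each person $v$ has a strict linear order $>_v$ on $N(v)\cup\{v\}$ in which $v$ is the worst element.

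A *matching* is a set $\mu\subseteq\mathcal E$ of disjoint pairs. We write $\mu(v)$ for the mate of $v$, with $\mu(v)=v$ when $v$ is single. The matching is *stable* if no $(m,w)\in\mathcal E$ satisfies both $w>_m\mu(m)$ and $m>_w\mu(w)$.

**ALGORITHM GS**

*Initialization*

0. Set $\mu=\emptyset$.

*Main iteration*

1. Pick a single man $m$ who has not yet proposed to every woman in $N(m)$. If there is none, stop and return $\mu$.
2. Let $m$ propose to the woman $w$ whom he ranks highest among those in $N(m)$ to whom he has not yet proposed.
3. If $m>_w\mu(w)$, the proposal is *accepted*: delete from $\mu$ the pair containing $w$, if there is one, and add $(m,w)$. Otherwise leave $\mu$ unchanged. Return to step 1.

No proposal is repeated, so every execution is finite.

**LEMMA 1.** *At the end of the iteration in which $m$ proposes to $w$, and at the end of every later iteration,*
$$
\mu(m)\le_m w\qquad\text{and}\qquad \mu(w)\ge_w m .
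$$

*Proof.* The man is single when he proposes to $w$, and his later proposals go to women he ranks below $w$. The woman ends that iteration with $m$ or someone better, and her position changes only when she accepts a better man. ∎

## 3. THE DUAL SIMPLEX METHOD

Consider a system $Az=b$, $z\ge0$, where $A$ has linearly independent rows, and denote column $j$ of $A$ by $A^j$. A *basis* is a set $\mathcal B$ of column indices whose columns form a basis of the column space. Its *basic solution* is the unique solution of $Az=b$ that vanishes outside $\mathcal B$. Every column has a unique expansion
$$
A^k=\sum_{j\in\mathcal B}\overline B^{\,k}_j A^j . \tag{1}
$$
When the objective is zero, every basis is dual feasible and all ratios in the ratio test are tied. The dual simplex method then takes the following form, called Algorithm FDS in [1].

**ALGORITHM FDS**

*Initialization*

0. Start from any basis $\mathcal B$.

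*Main iteration*

1. Compute the basic solution $z$ of $\mathcal B$. If $z\ge0$, stop and return $z$. Otherwise pick a *leaving index* $\ell\in\mathcal B$ with $z_\ell<0$.
2. Pick an *entering index* $k\notin\mathcal B$ with $\overline B^{\,k}_\ell<0$. If there is none, stop and report infeasibility.
3. Replace $\mathcal B$ by $(\mathcal B\cup\{k\})\setminus\{\ell\}$ and return to step 1.

The number $\overline B^{\,k}_\ell$ is the *pivot element*. Since it is nonzero, (1) can be solved for $A^\ell$, so step 3 always produces a basis.

Abeledo and Rothblum also consider a relaxation of Bland's rule [3]. Given a linear order of the column indices, an iteration is of *Bland type* if $\ell$ is the first index eligible in step 1, and $k$ precedes $\ell$ whenever some index eligible in step 2 does. If none does, $k$ must be the first eligible index.

## 4. THE MAIN RESULT

With slack variables $r,s$ and surplus variables $t$, the inequalities of Vande Vate and Rothblum become
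$$
\sum_{j\in N(m)}x_{m,j}+r_m=1,\qquad m\in M, \tag{2}
$$
$$
\sum_{i\in N(w)}x_{i,w}+s_w=1,\qquad w\in W, \tag{3}
$$
$$
\sum_{j>_m w}x_{m,j}+\sum_{i\ge_w m}x_{i,w}-t_{m,w}=1,\qquad (m,w)\in\mathcal E, \tag{4}
$$
together with $z=(x,r,s,t)\ge0$. This is the system (13)–(16) of [1]. Write (2)–(4) as $Az=b$, and index the columns of $x_{m,w}$, $t_{m,w}$, $r_m$, $s_w$ by $\langle m,w\rangle$, $[m,w]$, $m$, $w$, respectively. The columns of $r,s,t$ are, up to sign, the unit vectors, one for each row. In particular, the rows of $A$ are independent.

Fix an execution of Algorithm GS. Let $(m^1,w^1),\dots,(m^q,w^q)$ be the accepted proposals in order; these pairs are distinct. Let $\mu^0=\emptyset$, and let $\mu^p$ be the matching just after the $p$th acceptance, so that $\mu^q$ is the output. For $p=0,\dots,q$, put $\Pi(p)=\{(m^i,w^i):1\le i\le p\}$ and
$$
\mathcal B(p)=\{\langle m,w\rangle:(m,w)\in\Pi(p)\}\ \cup\ \{[m,w]:(m,w)\in\mathcal E\setminus\Pi(p)\}\ \cup\ M\cup W .
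$$

Let $x^p$ be the incidence vector of $\mu^p$. Solving (2)–(4) for $r,s,t$ extends it to a vector $z^p=(x^p,r^p,s^p,t^p)$ with $Az^p=b$. Writing $\mathbf 1\{\cdot\}$ for the indicator of a statement, we read from (4) that
$$
t^p_{m,w}=\mathbf 1\{\mu^p(m)>_m w\}+\mathbf 1\{\mu^p(w)\ge_w m\}-1 . \tag{5}
$$
The next lemma does not assume that $\mathcal B(p)$ is a basis.

**LEMMA 2.** *For $p=0,\dots,q$, the vector $z^p$ vanishes outside $\mathcal B(p)$.*

*Proof.* For $(m,w)\notin\Pi(p)$ we have $x^p_{m,w}=0$, because $\mu^p\subseteq\Pi(p)$. For $(m,w)\in\Pi(p)$, Lemma 1 and (5) give $t^p_{m,w}=0+1-1=0$. ∎

**THEOREM 3** (Abeledo and Rothblum [1, Theorem 7]). *For every execution of Algorithm GS and every $p=0,\dots,q$, the set $\mathcal B(p)$ is a basis for $A$, with basic solution $z^p$. If $p<q$, an iteration of Algorithm FDS, with pivot element $-1$, leads from $\mathcal B(p)$ to $\mathcal B(p+1)$.*

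*Proof.* The set $\mathcal B(0)$ indexes the columns of $r,s,t$, so it is a basis. Suppose inductively that $\mathcal B=\mathcal B(p)$ is a basis. By Lemma 2, its basic solution is $z^p$.

If $p<q$, let $(m,w)=(m^{p+1},w^{p+1})$, $k=\langle m,w\rangle$, and $\ell=[m,w]$. Since $(m,w)\notin\Pi(p)$,
$$
k\notin\mathcal B,\qquad \ell\in\mathcal B,\qquad \mathcal B(p+1)=(\mathcal B\cup\{k\})\setminus\{\ell\}.
$$
The proposal of $m$ to $w$ is made and accepted while the matching is $\mu^p$, so $\mu^p(m)=m$ and $\mu^p(w)<_w m$. Hence $z^p_\ell=-1$ by (5), and step 1 may pick $\ell$.

Now let $d=z^p-z^{p+1}$. By Lemma 2, $d$ vanishes outside $\mathcal B\cup\{k\}$, and $z^p_k=z^{p+1}_\ell=0$. Also $z^{p+1}_k=1$, because $(m,w)\in\mu^{p+1}$. Thus $d_k=d_\ell=-1$, and the equation $Ad=0$ reads
$$
A^k=\sum_{j\in\mathcal B}d_jA^j .
$$
Comparison with (1) gives $\overline B^{\,k}_\ell=d_\ell=-1$, so step 2 may pick $k$. Step 3 then produces $\mathcal B(p+1)$, which is therefore a basis. ∎

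For completeness, we also derive how this execution of Algorithm FDS ends, and the statement about the pivoting rule that follows the theorem in [1].

**COROLLARY 4.** *At $\mathcal B(q)$, Algorithm FDS stops and returns $z^q$, and $\mu^q$ is stable. Moreover, all $q$ iterations in Theorem 3 are of Bland type for one order of the column indices, which depends on the execution of Algorithm GS.*

*Proof.* Let $(m,w)\in\mathcal E$. If $m$ proposed to $w$ during the execution, then $\mu^q(w)\ge_w m$ by Lemma 1. If he did not, the stopping rule shows that he ends up matched, necessarily to a woman he ranks above $w$. Hence $\mu^q$ is stable, and $t^q\ge0$ by (5). The entries of $x^q,r^q,s^q$ are $0$ or $1$, so $z^q\ge0$ and Algorithm FDS stops in step 1.

As in [1], order the indices so that the list begins
$$
\langle m^1,w^1\rangle,\ [m^1,w^1],\ \dots,\ \langle m^q,w^q\rangle,\ [m^q,w^q].
$$
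For $p<q$, the members of $\mathcal B(p)$ that precede $[m^{p+1},w^{p+1}]$ all index $x$-variables, and these are nonnegative in $z^p$. So the leaving index is the first eligible one, and the entering index precedes it. ∎

The feasibility of $z^q$ comes from the stopping rule of the courtship. We do not address the separate question, raised in [1], of proving feasibility by linear programming arguments alone.

## REFERENCES

1. H. G. Abeledo and U. G. Rothblum, Courtship and linear programming, *Linear Algebra Appl.* 216:111–124 (1995).
2. M. S. Bazaraa, J. J. Jarvis, and H. D. Sherali, *Linear Programming and Network Flows*, 2nd ed., Wiley, New York, 1990.
3. R. G. Bland, New finite pivoting rules for the simplex method, *Math. Oper. Res.* 2:103–107 (1977).
4. Y. Faenza, C. He, and J. Sethuraman, Scarf's algorithm and stable marriages, arXiv:2303.00791 (2023).
5. D. Gale and L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69:9–15 (1962).
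6. J. Könemann, K. Pashkovich, and J. Toth, An elementary integrality proof of Rothblum's stable matching formulation, arXiv:1605.04427 (2016).
7. D. G. McVitie and L. B. Wilson, Stable marriage assignment for unequal sets, *BIT* 10:295–309 (1970).
8. A. E. Roth, U. G. Rothblum, and J. H. Vande Vate, Stable matchings, optimal assignments, and linear programming, *Math. Oper. Res.* 18:803–828 (1993).
9. U. G. Rothblum, Characterization of stable matchings as extreme points of a polytope, *Math. Programming* 54:57–67 (1992).
10. C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, *Math. Oper. Res.* 23:874–891 (1998).
11. J. H. Vande Vate, Linear programming brings marital bliss, *Oper. Res. Lett.* 8:147–153 (1989).
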